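# A Short Proof of the Existence of Extended Maximum Likelihood Estimates in Log-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Rinaldo (2006) on extended maximum likelihood estimation for finite contingency tables. It covers every log-linear model under Poisson sampling, and also product-multinomial sampling with positive totals when the model contains the sampling subspace. The proof rests on one identity: the midpoint concavity gap of the Poisson log-likelihood is half the squared Euclidean distance between the square roots of the two mean vectors. The cell means therefore converge to the same limit along all maximizing sequences. The moment equations, the support of the limit and the criterion for existence of the ordinary estimate follow in a few lines each. We use no compactness argument, no separation theorem and no likelihood on the boundary of the model.

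## 1 Introduction

When a contingency table has empty cells, the likelihood of a log-linear model may approach its supremum only as some of the cell means tend to zero. The Maximum Likelihood Estimate (MLE) then fails to exist. Its place is taken by the *extended MLE*, a non-negative table with the same sufficient statistics as the data.

Theorem 2.4 of Rinaldo (2006), on which the algorithms of that paper are built, describes this situation completely. The extended MLE exists, is unique, and is common to the Poisson and product-multinomial schemes when the sampling subspace lies in the model. It is supported on the facial set of the observed sufficient statistics, and the ordinary MLE exists exactly when this set contains every cell.

The usual proofs begin by modifying the problem so that a maximum is attained, either by restricting the model to a face of a cone or by passing to its closure. Uniqueness is then a separate step. We keep the original problem and use the identity

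$$e^{u}+e^{v}-2e^{(u+v)/2}=\left(e^{u/2}-e^{v/2}\right)^2 .$$

It yields existence and uniqueness together, as the parallelogram law does for projections in Hilbert space. The strategy of showing that optimizing sequences are Cauchy was brought to information projections by Csiszár (1975) and Csiszár and Matúš (2003). Our contribution is the observation that, for unnormalized Poisson means, this strategy reduces to expanding a square, and that the rest of the theorem can be read directly from a maximizing sequence.

Section 2 sets up the two sampling schemes, reviews the earlier arguments, and states and proves the theorem. Section 3 records some by-products, which the proof does not use.

### 1.1 Notation

Let $\mathcal I$ be a finite set of cells. We write $(\mathbf x,\mathbf y)=\sum_i x_iy_i$ and $\|\mathbf x\|^2=(\mathbf x,\mathbf x)$ for vectors in $\mathbb R^{\mathcal I}$, and $\mathbf 1$ for the vector of ones. The $i$-th coordinate of $\mathbf x$ is $x_i$ or $\mathbf x(i)$, and $\operatorname{supp}(\mathbf x)=\{i: x_i\ne0\}$. Exponentials, logarithms, square roots and inequalities act on each coordinate. The orthogonal projection onto a subspace $\mathcal M$ is $\mathrm P_{\mathcal M}$.

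## 2 Log-Linear Models and Maximum Likelihood Estimation

Fix an observed table $\mathbf n\ge\mathbf 0$ and a linear subspace $\mathcal M\subseteq\mathbb R^{\mathcal I}$. The model consists of the mean vectors $e^{\boldsymbol\mu}$ with $\boldsymbol\mu\in\mathcal M$, and $\overline M$ denotes the closure of this set. Let $\mathrm A$ be any real matrix with row span $\mathcal M$, and put

$$\mathbf t=\mathrm A\mathbf n,\qquad \mathrm P_{\mathbf t}=\{\mathbf x\ge\mathbf 0:\mathrm A\mathbf x=\mathbf t\}.$$

The *moment equations* $\mathrm A\mathbf x=\mathbf t$ can equally be written as $\mathrm P_{\mathcal M}\mathbf x=\mathrm P_{\mathcal M}\mathbf n$, or as

$$(\mathbf x,\boldsymbol\lambda)=(\mathbf n,\boldsymbol\lambda)\qquad\text{for all }\boldsymbol\lambda\in\mathcal M. \tag{1}$$

### 2.1 Sampling Schemes and Log-likelihoods

Additive constants in a log-likelihood play no role, and we choose them for convenience.

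#### 2.1.1 Poisson Sampling

For independent Poisson counts the log-likelihood is

$$\ell_{\mathcal P}(\boldsymbol\mu)=(\mathbf n,\boldsymbol\mu)-(\mathbf 1,e^{\boldsymbol\mu}),\qquad\boldsymbol\mu\in\mathcal M .$$

The function $u\mapsto au-e^u$ is negative if $a=0$ and is largest at $u=\log a$ if $a>0$. Hence

$$s=\sup_{\boldsymbol\mu\in\mathcal M}\ell_{\mathcal P}(\boldsymbol\mu)$$

is finite. A sequence $\{\boldsymbol\mu_k\}\subset\mathcal M$ is *maximizing* if $\ell_{\mathcal P}(\boldsymbol\mu_k)\to s$. If $s$ is attained at $\widehat{\boldsymbol\mu}$, then $e^{\widehat{\boldsymbol\mu}}$ is an MLE of the mean vector.

#### 2.1.2 Product-Multinomial Sampling

Here $\mathcal I$ is partitioned into blocks with indicator vectors $\boldsymbol\chi_1,\dots,\boldsymbol\chi_r$, and the totals $N_j=(\mathbf n,\boldsymbol\chi_j)>0$ are fixed by design. As in Rinaldo (2006), we assume that the sampling subspace $\mathcal N=\operatorname{span}\{\boldsymbol\chi_j\}$ is contained in $\mathcal M$. The parameter space is

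$$\widetilde{\mathcal M}=\{\boldsymbol\mu\in\mathcal M:(\boldsymbol\chi_j,e^{\boldsymbol\mu})=N_j,\ j=1,\dots,r\}.$$

Rescaling the means within each block sends any $\boldsymbol\mu\in\mathcal M$ to

$$\tilde{\boldsymbol\mu}=\boldsymbol\mu-\sum_j(\log\rho_j)\boldsymbol\chi_j\in\widetilde{\mathcal M},\qquad\text{where }\rho_j=(\boldsymbol\chi_j,e^{\boldsymbol\mu})/N_j,$$

and fixes the points of $\widetilde{\mathcal M}$. A cell $i$ of block $j$ has probability $e^{\tilde\mu_i}/N_j$, so the log-likelihood is $(\mathbf n,\tilde{\boldsymbol\mu})$ plus a constant. Since $(\mathbf 1,e^{\tilde{\boldsymbol\mu}})=\sum_jN_j$ is also constant, we may take it to be

$$\ell_{\mathcal L}(\boldsymbol\mu)=\ell_{\mathcal P}(\tilde{\boldsymbol\mu})=\ell_{\mathcal P}(\boldsymbol\mu)+\sum_jN_j(\rho_j-1-\log\rho_j). \tag{2}$$

This is the classical passage between the two schemes (Birch, 1963; Haberman, 1974). An MLE is now a vector $e^{\widehat{\boldsymbol\mu}}$ such that $\widehat{\boldsymbol\mu}$ maximizes $\ell_{\mathcal L}$ over $\widetilde{\mathcal M}$.

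### 2.2 Existence of the MLE and of the Extended MLE

#### 2.2.1 Literature Review

Birch (1963) treated tables with positive counts. Haberman (1974) characterized existence of the MLE for arbitrary tables, and Eriksson et al. (2006) put the criterion in polyhedral form. Three lines of argument for the extended estimate are relevant here.

The first goes through the faces of the convex support and originates with Barndorff-Nielsen (1978). Rinaldo (2006) restricts the likelihood to the facial set and maximizes the restriction using coercivity and strict concavity. He then returns to the original model along a direction that exposes the face. See also Fienberg and Rinaldo (2012), Wang et al. (2019, Appendix G) and, for the related statement on moment maps, Bihan (2026, Proposition 1.2).

The second maximizes over the closure of the model, as in Lauritzen (1996, Theorems 4.8 and 4.11). The simplest earlier argument that we know is of this kind, and is given for probability distributions by Della Pietra et al. (1995, Section 4.1). Compactness provides an optimum in the closure. Differentiation along exponential tilts gives the moment equations, and the Pythagorean identity for the Kullback–Leibler divergence gives uniqueness. We borrow their tilting step. Convergence of the finitely estimable parameters along all maximizing sequences has recently been proved, for a wider class of link functions, by Kosmidis (2026, Corollary 1.2 and Section 6.1), using convergent subsequences and strict concavity.

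The third line is the closest to ours. Csiszár (1975) constructed information projections from a parallelogram identity for the divergence. Csiszár and Matúš (2003) obtained generalized reverse projections onto log-convex families of probability measures by an analogous argument with normalized geometric mixtures. Identity (4) below is the unnormalized counterpart of their argument.

#### 2.2.2 Facial Sets and the Main Theorem

A set $\mathcal F\subseteq\mathcal I$ is the *facial set associated with* $\mathbf t$ if

1. some $\boldsymbol\nu\in\mathcal M$ is zero on $\mathcal F$ and negative off $\mathcal F$, and
2. some $\mathbf x\in\mathrm P_{\mathbf t}$ has support $\mathcal F$.

This is the definition of Rinaldo (2006, Section 2.2.2). The first condition says that $\mathcal F$ indexes the columns of $\mathrm A$ on a face of the marginal cone $\{\mathrm A\mathbf y:\mathbf y\ge\mathbf 0\}$. The second says that $\mathbf t$ is in the relative interior of that face. The existence of such a set is standard, and Proposition 3.2 recovers it from our argument.

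By (1), every $\mathbf y\in\mathrm P_{\mathbf t}$ satisfies $(\mathbf y,\boldsymbol\nu)=(\mathbf x,\boldsymbol\nu)=0$. Therefore

$$\operatorname{supp}(\mathbf y)\subseteq\mathcal F\qquad\text{for all }\mathbf y\in\mathrm P_{\mathbf t}. \tag{3}$$

The following statement contains Theorem 2.4 of Rinaldo (2006). That theorem asserts convergence along one maximizing sequence, and we obtain it for all of them.

**Theorem 2.1.** *Let $\mathcal F$ be the facial set associated with $\mathbf t=\mathrm A\mathbf n$. There is a unique vector $\widehat{\mathbf m}^{\mathrm e}\in\overline M$ with the following properties.*

*i. For every maximizing sequence, $e^{\boldsymbol\mu_k}\to\widehat{\mathbf m}^{\mathrm e}$.*

*ii. $\mathrm P_{\mathcal M}\widehat{\mathbf m}^{\mathrm e}=\mathrm P_{\mathcal M}\mathbf n$.*

*iii. $\operatorname{supp}(\widehat{\mathbf m}^{\mathrm e})=\mathcal F$.*

*iv. The Poisson MLE exists if and only if $\mathcal F=\mathcal I$. It is then unique and equal to $\widehat{\mathbf m}^{\mathrm e}$.*

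*v. Consider product-multinomial sampling with $\mathcal N\subseteq\mathcal M$ and all $N_j>0$. Every maximizing sequence satisfies $\ell_{\mathcal L}(\boldsymbol\mu_k)\to\sup_{\widetilde{\mathcal M}}\ell_{\mathcal L}$. Conversely, every sequence in $\widetilde{\mathcal M}$ with this property is maximizing, so its means converge to $\widehat{\mathbf m}^{\mathrm e}$. Part iv also holds for the product-multinomial MLE.*

*Proof.* Part *i*. Let $\boldsymbol\mu,\boldsymbol\mu'\in\mathcal M$. Expanding the square, and noting that the linear terms on the right cancel, we get

$$\left\|e^{\boldsymbol\mu/2}-e^{\boldsymbol\mu'/2}\right\|^2=2\,\ell_{\mathcal P}\!\left(\frac{\boldsymbol\mu+\boldsymbol\mu'}2\right)-\ell_{\mathcal P}(\boldsymbol\mu)-\ell_{\mathcal P}(\boldsymbol\mu'). \tag{4}$$

The midpoint lies in $\mathcal M$, so

$$\left\|e^{\boldsymbol\mu/2}-e^{\boldsymbol\mu'/2}\right\|^2\le\big(s-\ell_{\mathcal P}(\boldsymbol\mu)\big)+\big(s-\ell_{\mathcal P}(\boldsymbol\mu')\big). \tag{5}$$

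Thus $e^{\boldsymbol\mu_k/2}$ is Cauchy for every maximizing sequence, and any two such sequences give the same limit. Define $\widehat{\mathbf m}^{\mathrm e}$ as the coordinatewise square of that limit. This proves *i*, uniqueness and membership in $\overline M$. From now on, let $\{\boldsymbol\mu_k\}$ be any maximizing sequence.

Part *ii*. For $\boldsymbol\lambda\in\mathcal M$ and $h\in\mathbb R$,

$$s\ge\ell_{\mathcal P}(\boldsymbol\mu_k+h\boldsymbol\lambda)=\ell_{\mathcal P}(\boldsymbol\mu_k)+h(\mathbf n,\boldsymbol\lambda)-\big(e^{\boldsymbol\mu_k},e^{h\boldsymbol\lambda}-\mathbf 1\big).$$

Letting $k\to\infty$ gives $h(\mathbf n,\boldsymbol\lambda)\le(\widehat{\mathbf m}^{\mathrm e},e^{h\boldsymbol\lambda}-\mathbf 1)$ for all real $h$. Equality holds at $h=0$, so the derivatives of the two sides agree there. That is, $(\mathbf n,\boldsymbol\lambda)=(\widehat{\mathbf m}^{\mathrm e},\boldsymbol\lambda)$.

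Part *iii*. By *ii* and (3), $\operatorname{supp}(\widehat{\mathbf m}^{\mathrm e})\subseteq\mathcal F$. Now take $\mathbf x\in\mathrm P_{\mathbf t}$ with support $\mathcal F$. By (1),

$$\sum_{i\in\mathcal F}x_i\,\boldsymbol\mu_k(i)=(\mathbf n,\boldsymbol\mu_k)\ge\ell_{\mathcal P}(\boldsymbol\mu_k)\to s .$$

So the sum is bounded below. Each term is bounded above, because $e^{\boldsymbol\mu_k}$ converges. No term can then tend to $-\infty$, which means that $\widehat{\mathbf m}^{\mathrm e}(i)>0$ for all $i\in\mathcal F$.

Part *iv*. If $\widehat{\boldsymbol\mu}$ attains $s$, then *i* applied to the constant sequence gives $e^{\widehat{\boldsymbol\mu}}=\widehat{\mathbf m}^{\mathrm e}$. Hence the MLE is unique, and $\mathcal F=\mathcal I$ by *iii*. Conversely, if $\mathcal F=\mathcal I$, then $\boldsymbol\mu_k\to\log\widehat{\mathbf m}^{\mathrm e}$. This limit lies in $\mathcal M$ and attains $s$ by continuity.

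Part *v*. Since $\log\rho\le\rho-1$, equation (2) gives

$$\ell_{\mathcal P}(\boldsymbol\mu_k)\le\ell_{\mathcal L}(\boldsymbol\mu_k)=\ell_{\mathcal P}(\tilde{\boldsymbol\mu}_k)\le s .$$

So $\ell_{\mathcal L}(\boldsymbol\mu_k)\to s$, and $\{\tilde{\boldsymbol\mu}_k\}$ is a maximizing sequence inside $\widetilde{\mathcal M}$. As $\ell_{\mathcal L}=\ell_{\mathcal P}$ on $\widetilde{\mathcal M}$, we get $\sup_{\widetilde{\mathcal M}}\ell_{\mathcal L}=s$, and both claims about sequences follow. Finally, any maximizer of $\ell_{\mathcal P}$ lies in $\widetilde{\mathcal M}$, by *iv* and the moment equations with $\boldsymbol\lambda=\boldsymbol\chi_j$. The two problems therefore have the same maximizers. ■

**Definition 2.2.** We call $\widehat{\mathbf m}^{\mathrm e}$ the *extended MLE* of the mean vector.

**Example 2.3.** In Haberman's (1974) example, the table is $2\times2\times2$ and $\mathcal M^\perp$ is spanned by $\delta_{abc}=(-1)^{a+b+c}$. The counts $n_{111}$ and $n_{222}$ vanish and the other six are positive. Since $\delta_{111}$ and $\delta_{222}$ have opposite signs, $\mathbf n+h\boldsymbol\delta\ge\mathbf 0$ forces $h=0$. Hence $\mathrm P_{\mathbf t}=\{\mathbf n\}$. The fitted means converge to $\mathbf n$ along every maximizing sequence, and the MLE does not exist. ■

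**Remarks.**

1. If $\mathcal F\ne\mathcal I$, parts *i* and *iii* show that every maximizing sequence diverges in norm. Its coordinates converge on $\mathcal F$ and tend to $-\infty$ elsewhere.

2. The argument on the closure, described in Section 2.2.1, has five steps besides the differentiation:
   - extend the objective to vectors with zero entries;
   - show that it attains its optimum there, which for Poisson sampling requires coercivity because $\overline M$ need not be bounded;
   - check that the closure is stable under tilting;
   - carry the Pythagorean identity to the boundary;
   - deduce uniqueness from the equality case of the information inequality.

   Inequality (5) removes the need for all five, and also gives convergence of all maximizing sequences.

3. Compared with the argument through faces, we need no restricted model and no specially constructed sequence. Compared with the Cauchy argument for probability measures, we need no normalizing constant for the midpoint and no inequality between a divergence and a metric, because the concavity gap in (4) is already a squared Euclidean distance.

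## 3 Further Consequences

The first part of the next result is the familiar characterization of the extended MLE by the moment equations (see Lauritzen, 1996). The second converts an error in the log-likelihood into an error in the fitted means. It is a Hellinger analogue of the divergence bound of Csiszár and Matúš (2003).

**Corollary 3.1.** *We have $\overline M\cap\mathrm P_{\mathbf t}=\{\widehat{\mathbf m}^{\mathrm e}\}$. Moreover, for every $\boldsymbol\mu\in\mathcal M$,*

$$\left\|e^{\boldsymbol\mu/2}-\sqrt{\widehat{\mathbf m}^{\mathrm e}}\right\|^2\le s-\ell_{\mathcal P}(\boldsymbol\mu).$$

*Proof.* We already know that $\widehat{\mathbf m}^{\mathrm e}\in\overline M\cap\mathrm P_{\mathbf t}$. Suppose that $\boldsymbol\mu_k\in\mathcal M$ and $e^{\boldsymbol\mu_k}\to\mathbf m\in\mathrm P_{\mathbf t}$. By (1),

$$\ell_{\mathcal P}(\boldsymbol\mu)=\sum_i\left(m_i\mu_i-e^{\mu_i}\right)\qquad\text{for all }\boldsymbol\mu\in\mathcal M.$$

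The function $u\mapsto m_iu-e^u$ tends to its supremum over $\mathbb R$ as $e^u\to m_i$, whether or not $m_i=0$. Hence $\{\boldsymbol\mu_k\}$ is maximizing, and $\mathbf m=\widehat{\mathbf m}^{\mathrm e}$. For the inequality, let $\boldsymbol\mu'$ run through a maximizing sequence in (5). ■

The proofs of parts *i* and *ii* of Theorem 2.1 make no use of $\mathcal F$. They can therefore be used to show that the facial set exists, so that no fact from polyhedral geometry has to be assumed. A related derivation of Gordan's theorem from a sum of exponentials is given by Borwein and Lewis (2000, Theorem 2.2.6).

**Proposition 3.2.** *For every $\mathbf n\ge\mathbf 0$, exactly one set satisfies conditions 1 and 2 of Section 2.2.2.*

*Proof.* Uniqueness follows from condition 2 and (3). For existence, let $\mathcal S=\operatorname{supp}(\widehat{\mathbf m}^{\mathrm e})$. It satisfies condition 2 by part *ii*.

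Let $\pi:\mathcal M\to\mathbb R^{\mathcal S}$ be the restriction map, and let $\mathrm R:\pi(\mathcal M)\to\mathcal M$ be a linear right inverse. Along a maximizing sequence, $\pi\boldsymbol\mu_k$ converges by part *i*, so $\mathrm R\pi\boldsymbol\mu_k$ is bounded. The vectors $\boldsymbol\mu_k-\mathrm R\pi\boldsymbol\mu_k\in\mathcal M$ therefore vanish on $\mathcal S$ and tend to $-\infty$ in every other coordinate. Any one of them with $k$ large enough verifies condition 1. ■
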